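# Every Lipschitz Semialgebraic Map Is the Response of a Strongly Convex Second-Order Cone Program

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilevel program whose follower solves a second-order cone program leads to a Mathematical Program with Second-Order Cone Complementarity Constraints (MPSOCCC). Such followers can respond in ways that polyhedral followers cannot. On the other hand, many convex semialgebraic sets have no second-order cone representation. It is therefore natural to ask which responses can occur.

We answer this question for followers that minimize a strongly convex quadratic function over a fixed affine section of a product of second-order cones, with the leader's variable entering only the linear term. The linear images of their solution maps are exactly the Lipschitz semialgebraic maps. Cones of dimension at most three suffice, and the representation is exact and global, although we obtain no bound on its size. We also show that the Chen–Harker–Kanzow–Smale smoothing method, applied to this representation, gives semialgebraic analytic approximations that satisfy the estimates of a mollifier in all orders.

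## 1 Introduction

Ejiri [9] studied the MPSOCCC as a model of bilevel decisions in which the follower guards against ellipsoidal uncertainty. He observed that it contains the ordinary program with complementarity constraints, and he analyzed a smoothing method under strong convexity and nonsingularity assumptions on the lower level. The model was later extended to symmetric cones [25] and semidefinite cones [7], and algorithms for it are still being developed [19]. These works suggest a hierarchy of lower levels: polyhedral, second-order, semidefinite, and general convex semialgebraic.

For feasible sets, the hierarchy is strict. The cone of $3\times3$ positive semidefinite matrices has no second-order cone representation [11], every increase in block size gives new sets [2], and some convex semialgebraic sets have no semidefinite representation [22]. Positive results require further hypotheses, such as a smooth boundary of positive curvature [15, 23].

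A leader, however, sees the follower only through its response. Polyhedral responses are well understood. Linear complementarity problems are equivalent to piecewise linear systems [8], and continuous piecewise affine maps are linear images of solutions of parametric linear programs [16]. At the other extreme, arbitrary convex programs, which need not have a finite description, produce all continuous maps [3]. We know of no published characterization for strongly convex second-order cone followers.

This paper gives one. Let $y(x)$ be the solution of
$$\min_y\ \tfrac12y^\top Qy-y^\top(Bx+d)\quad\text{s.t.}\quad Ay+b=0,\ \ y\in\mathcal K,$$
where $Q$ is positive definite and $\mathcal K$ is a product of second-order cones of dimension at most three. Our main result is that *a map on a semialgebraic set has the form $x\mapsto Cy(x)$ if and only if it is Lipschitz and semialgebraic.* The feasible set does not depend on $x$, and the objective is strongly convex in every variable, including the auxiliary ones.

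For responses of this kind, the hierarchy therefore ends at its second level. For example, the projection onto a cone of nonnegative polynomials can be read off exactly from one such program, even when that cone has no semidefinite representation.

The proof first constructs programs that evaluate certain elementary functions without losing strong convexity. It then shows that these functions generate all Lipschitz semialgebraic functions. The difficulty is that no intermediate quantity may fail to be Lipschitz, so unrestricted divisions and square roots are unavailable. We localize at ultrafilters, as in Madden's work on the Pierce–Birkhoff problem [20], and work in a valued field, as Halupczok and Yin [14] do for Lipschitz stratifications.

Section 2 fixes the setting and collects the results that we quote. Section 3 contains the constructions, and Section 4 proves the characterization. Section 5 treats the smoothing method and shows that the nonsingularity assumption of [9] cannot be added to the characterization. Section 6 lists questions that remain open.

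## 2 Preliminaries

### 2.1 Bilevel program and MPSOCCC

We consider the problem
$$\mathrm P:\quad\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\text{ solves SOCP}(x),$$
where $X\subseteq\mathbb R^n$ and
$$\mathrm{SOCP}(x):\quad\min_y\ \tfrac12y^\top Qy-y^\top(Bx+d)\quad\text{s.t.}\quad Ay+b=0,\ \ y\in\mathcal K.$$
Here $\mathcal K=\mathcal K^{l_1}\times\cdots\times\mathcal K^{l_\nu}$ and $\mathcal K^l=\{(y_1,y_2)\in\mathbb R\times\mathbb R^{l-1}\mid y_1\ge\|y_2\|\}$. We use the following conditions.

**C 1.** *$Q$ is symmetric and positive definite.*

**C 2.** *$A$ has full row rank, and $Ay+b=0$ for some $y\in\operatorname{int}\mathcal K$.*

**C 3.** *Every $l_i$ is equal to $1$ or $3$.*

Under C1 and C2, SOCP$(x)$ has a unique solution $y(x)$, characterized by the existence of $(\eta,\zeta)$ with
$$Qy-Bx-d-\eta-A^\top\zeta=0,\qquad Ay+b=0,\qquad y,\eta\in\mathcal K,\quad y^\top\eta=0.\tag{1}$$
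Substituting (1) into P gives an MPSOCCC whose lower-level data are affine.

The point $y(x)$ is the projection of $Q^{-1}(Bx+d)$ onto a fixed closed convex semialgebraic set, in the norm defined by $Q$. Hence $y(\cdot)$ is Lipschitz and semialgebraic. Throughout, "Lipschitz" means globally Lipschitz on the stated domain.

### 2.2 Models and responses

A *slice* is a subset of $\mathbb R^N$ defined by finitely many constraints $M_iy+m_i\in\mathcal K^3$. Linear equations and inequalities can be written in this way. So can the conditions $t^2\le ab$, $a,b\ge0$ for affine functions $a,b,t$, which say that a $2\times2$ matrix is positive semidefinite.

A *model* on $\mathbb R^n$ consists of a nonempty slice $F$ and a quadratic polynomial $q(x,y)$ with $\nabla^2_{yy}q$ positive definite. Its solution is $y(x)=\arg\min_{y\in F}q(x,y)$. A *response* is a function $\ell(y(x))$, where $\ell$ is affine and real valued. We write $\mathcal R_n$ for the set of responses of all models on $\mathbb R^n$.

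**Lemma 1.**

1. *$\mathcal R_n$ is a vector space of Lipschitz semialgebraic functions and contains the affine functions. If $g\in\mathcal R_m$ and $T:\mathbb R^n\to\mathbb R^m$ is linear, then $g\circ T\in\mathcal R_n$.*
2. *For every $\varphi\in\mathcal R_n^p$, there are a problem SOCP$(x)$ satisfying C1–C3 and a matrix $C$ such that $\varphi(x)=Cy(x)$ for all $x$.*

*Proof.* Solutions of models are projections, as above. The model $q=\|y-x\|^2$, $F=\mathbb R^n$ gives the affine functions. Finitely many models can be merged by adding their objectives and taking the product of their slices. Replacing $q(x,y)$ by $q(Tx,y)$ completes the proof of statement 1.

For statement 2, take one model for all components of $\varphi$. Write $y=y^+-y^-$ with $y^\pm\ge0$. Introduce variables $s^i\in\mathcal K^3$ and $t\ge0$, together with the equations $s^i=M_i(y^+-y^-)+m_i$ and $t=1$. Add $\varepsilon(y^+)^\top y^-$ and the squared residuals of these equations to $q(x,y^+-y^-)$.

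For small $\varepsilon>0$, the new objective is strongly convex in all variables. The added terms are nonnegative on the feasible set and vanish when $y^\pm$ are the positive and negative parts of $y(x)$. Thus $\varphi$ is a linear image of the new solution.

Finally, replace the cone by its smallest face containing the feasible set. This face is a product of three-dimensional cones, rays and zero cones, and its relative interior contains a feasible point. Restricting to its span and deleting redundant equations gives C1–C3. □

### 2.3 Semialgebraic sets and valued fields

We use the elementary theory of semialgebraic sets as presented in [4]. An $L$-Lipschitz semialgebraic function $\theta$ on a nonempty set $D$ has a Lipschitz semialgebraic extension to the whole space, namely $\inf_{z\in D}\{\theta(z)+L\|x-z\|\}$. We make such extensions without comment.

**Property 1** (L-regular decomposition [18, 12]). *Every semialgebraic subset of $\mathbb R^n$ is a finite union of semialgebraic cells $S$ with the following properties.*

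1. *In suitable orthonormal coordinates, $S$ is a graph $\{x'\in D,\ x_n=\theta_1(x')\}$ or a band $\{x'\in D,\ \theta_1(x')<x_n<\theta_2(x')\}$. The $\theta_i$ are Lipschitz and semialgebraic. In a band, $\theta_1<\theta_2$ on $D$, and $\theta_1\equiv-\infty$ and $\theta_2\equiv+\infty$ are allowed.*
2. *Any two points of $S$ are joined in $S$ by a curve whose length is at most a constant times their distance.*

A *wall* on $\mathbb R^n$ is a function $u=z_n-\theta(z_1,\dots,z_{n-1})$, where $z_1,\dots,z_n$ are independent linear forms and $\theta$ is Lipschitz and semialgebraic. By Property 1 and induction on $n$, every semialgebraic set of dimension less than $n$ is covered by the zero sets of finitely many walls.

A *Nash function* is an analytic semialgebraic function. This class is closed under composition, differentiation and the implicit function theorem.

**Property 2** ([4, Chapter 8]).

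1. *The Nash germs at a point form a Noetherian local ring. The $j$-th power of its maximal ideal consists of the germs vanishing to order at least $j$.*
2. *(Artin–Mazur.) Every Nash germ $\psi(c)$ at $0$ is an affine function of $(c,z(c))$, where $z(c)$ is the solution near $0$ of a polynomial system $P(c,z)=0$ with $P(0,0)=0$ and $\partial_zP(0,0)$ nonsingular.*

**Property 3** ([10, 24]).

1. *The henselization $V^h$ of a valuation ring $V$ is a henselian valuation ring with the same value group and residue field. Every local homomorphism from $V$ to a henselian local ring extends to a local homomorphism on $V^h$.*
2. *(Ostrowski.) A finite extension of a henselian valued field of residue characteristic zero is henselian. Its degree is the index of the value groups times the degree of the residue field extension.*

## 3 Construction of responses

If the output of one model is fed into a second program and the two are minimized together, the second generally displaces the solution of the first. The next lemma gives a situation in which this does not happen.

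**Lemma 2.** *Let $u\in\mathcal R_n^k$. Let $E\subseteq\mathbb R^k\times\mathbb R^l$ be a slice, and let $G(t,v)$ be a quadratic polynomial that is nonnegative on $E$, with $\nabla^2_{vv}G$ positive definite. Then there is $v(\cdot)\in\mathcal R_n^l$ such that $v(x)=\bar v$ whenever $(u(x),\bar v)\in E$ and $G(u(x),\bar v)=0$.*

*Proof.* Write $u(x)=\ell(y(x))$ for a model $(F,q)$. Minimize $Mq(x,y)+G(\ell(y),v)$ subject to $y\in F$ and $(\ell(y),v)\in E$. If these constraints are inconsistent, the assertion is vacuous. Otherwise this is a model for large $M$, by the Schur complement criterion. The point $(y(x),\bar v)$ minimizes both terms, so it is the solution. □

The choice $G=v(v-t)$, $E=\{v\ge0,\ v\ge t\}$ gives $v=t_+:=\max\{t,0\}$. Hence $\mathcal R_n$ is closed under maxima and minima.

### 3.1 Nash functions

The next construction uses moment constraints with $2\times2$ localizing matrices, in the spirit of [15, 23]. We obtain strong convexity by placing the exact moment vectors on an ellipsoid.

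**Lemma 3.** *Let $\psi$ be a Nash function near $\bar c\in\mathbb R^k$. There is a neighborhood $U$ of $\bar c$ such that, for all $w\in\mathcal R_n$ and $u\in\mathcal R_n^k$, some response equals $w\,\psi(u/w)$ at every point where $w>0$ and $u/w\in U$.*

*Proof.* Replacing $u$ by $u-w\bar c$, we may assume $\bar c=0$. Take $P$ from Property 2 and put $\xi=(c,z)$. After replacing $z$ by $z-z'(0)c$ and multiplying $P$ by a constant matrix, we have
$$P(\xi)=z-R(\xi),$$
where all terms of $R$ have degree at least two. Append a last unknown $z_l$ with the equation $z_l=\frac12\|\xi\|^2$, where $\xi$ now includes $z_l$. The form of $P$ is preserved. The local solution $\xi(c)$ satisfies $\|\xi(c)-e\|=1$, where $e$ is the last unit vector.

Put $N=\deg P+1\ge3$ and let $0<\varepsilon<1$. Let $E$ be the cone of linear functionals $L$ on the polynomials in $\xi$ of degree at most $N$ such that
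$$L(P_j)=L(\xi_iP_j)=0,\qquad|L(c_i)|\le\varepsilon L(1),\tag{2}$$
$$L\big((\varepsilon\pm\xi^\alpha)(s+t\lambda)^2\big)\ge0\quad\text{for all }s,t\in\mathbb R.\tag{3}$$
In (3), $1\le|\alpha|\le N-2$, and $\lambda$ runs through the forms $\xi_i\pm\xi_j$, including $i=j$. Each condition (3) is a $2\times2$ semidefinite constraint, so $E$ is a slice. Write $L_c$ for evaluation at $\xi(c)$. Then $wL_c\in E$ whenever $w\ge0$ and $c$ is sufficiently small.

We claim that, for small $\varepsilon$, every $L\in E$ with $L(1)=1$ satisfies
$$\|L-L_{c^\circ}\|\le\Gamma\big(L(\|c\|^2)-\|c^\circ\|^2\big),\qquad c^\circ:=L(c).\tag{4}$$
Here and below, $\Gamma$ denotes constants independent of $L$ and $\varepsilon$.

Put $\xi^\circ=\xi(c^\circ)$, $\delta=(\delta_c,\delta_z)=\xi-\xi^\circ$ and $\sigma=L(\|\delta\|^2)$. By (2), $\|\xi^\circ\|\le\Gamma\varepsilon$. Adding the two signs in (3) gives $L((\delta_i\pm\delta_j)^2)\ge0$. This and (3) yield, by polarization,
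$$|L(\delta_i\delta_j)|\le\sigma,\qquad|L(\xi^\alpha\delta_i\delta_j)|\le\varepsilon\sigma\quad(1\le|\alpha|\le N-2).\tag{5}$$

Since $P(\xi^\circ)=0$, we have $P(\xi)=\delta_z-S(\xi,\xi^\circ)\delta$, where $S$ is a polynomial matrix of degree at most $N-2$ with $S(0,0)=0$. By (2), $L(\delta_z^\top P)=0$. Thus (5) gives
$$L(\|\delta_z\|^2)=L(\delta_z^\top S\delta)\le\Gamma\varepsilon\sigma.$$
For small $\varepsilon$, it follows that $\sigma\le2L(\|\delta_c\|^2)=2(L(\|c\|^2)-\|c^\circ\|^2)$.

Next, Taylor's formula and (5) give, for every polynomial $p$ of degree at most $N$,
$$|L(p)-p(\xi^\circ)-\nabla p(\xi^\circ)^\top L(\delta)|\le\Gamma\|p\|\sigma.$$
Apply this to $p=P_j$. Since $L(\delta_c)=0$ and $\partial_zP(\xi^\circ)$ is close to the identity, we get $\|L(\delta)\|\le\Gamma\sigma$. The same inequality for general $p$ now proves (4).

Define $a_\alpha>0$ by $(1+\|\zeta\|^2)^N=\sum_{|\alpha|\le N}a_\alpha\zeta^{2\alpha}$, and put
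$$\Theta(L)=\sum_{|\alpha|\le N}a_\alpha\,L\big((\xi-e)^\alpha\big)^2.$$
This quadratic form is positive definite, and $\Theta(L_c)=2^N$ for all small $c$. By convexity, $\Theta(L)\ge2^N-\Gamma\|L-L_{c^\circ}\|$. Hence, by (4), the quadratic form
$$G(L)=\Theta(L)-2^NL(1)^2+M\big(L(1)L(\|c\|^2)-\|L(c)\|^2\big)$$
is nonnegative on $E\cap\{L(1)=1\}$ for large $M$. If $L\in E$ and $L(1)=0$, then $L(c)=0$ and $G(L)=\Theta(L)$. By homogeneity, $G\ge0$ on $E$. Moreover $G(wL_c)=0$.

Apply Lemma 2 to $(w,u)$, with $t=(L(1),L(c))$ and with the remaining moments as $v$. The Hessian of $G$ in $v$ is that of $\Theta$, so it is positive definite. We obtain responses equal to the moments of $wL_{u/w}$ wherever $w>0$ and $u/w$ is small. The function $w\psi(u/w)$ is a linear combination of these moments. □

### 3.2 Fractional powers

For fractional powers we allow the inputs to be displaced, each by a fraction of its own size. The displacement will be removed in Lemma 6.

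**Lemma 4.** *Let $N\ge2$ be an integer and let $r,a,b\in\mathcal R_n$.*

1. *There are responses $t_1,t_2,t_3,v$ such that, wherever $0<b\le a$ and $a^2\le rb$,*
$$\frac{t_1}r,\ \frac{t_2}a,\ \frac{t_3}b\in\Big[\frac12,\frac32\Big],\qquad v=t_3\Big(\frac{t_2^2}{t_1t_3}\Big)^{1/N}.$$
2. *There are responses $t_3,v$ such that, wherever $b\ge1$, we have $t_3/b\in[\frac12,\frac32]$ and $v=t_3^{1-1/N}$.*

*Proof.* We prove statement 1, assuming that its region is nonempty. Consider the auxiliary objective
$$h(t,v)=\tfrac12v_0^2+200N\,t_1v_0+\tfrac12\sum_{j=1}^{N-1}(v_j-9t_3)^2$$
and, with $v_N:=t_3$, the constraints
$$t_1,v_0,\dots,v_N\ge0,\qquad t_2^2\le t_1v_0,\qquad v_j^2\le v_{j-1}v_{j+1}\quad(1\le j<N).\tag{6}$$
Fix $x$ in the region and put $u=(r(x),a(x),b(x))$, so that $u_1\ge u_2\ge u_3>0$. Let $T=\prod_i[u_i/2,3u_i/2]$. For $t\in T$, put
$$m=t_2^2/t_1,\qquad v_j^*(t)=m^{1-j/N}t_3^{j/N}.$$
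Then $v^*$ satisfies (6). Also $m\le9t_3$, $v_j^*\le9t_3$ and $t_3\le3t_2$.

We first show that $v^*(t)$ minimizes $h(t,\cdot)$ under (6). For feasible $v$, write $v_0=(1+s)m$ with $s\ge0$. The ratios $\rho_j=v_j/(v_0^{1-j/N}t_3^{j/N})$ satisfy $\rho_j^2\le\rho_{j-1}\rho_{j+1}$ and $\rho_0=\rho_N=1$. Considering the first index at which they are largest shows that $\rho_j\le1$ for all $j$. Thus $v_j\le(1+s)v_j^*$. By convexity in $v$,
$$h(t,v)-h(t,v^*)\ge s\Big(200Nt_2^2-\sum_{j=1}^{N-1}(9t_3-v_j^*)v_j^*\Big)\ge0,$$
because each term of the sum is at most $\frac{81}4t_3^2\le\frac{729}4t_2^2$.

The value $V(t)=h(t,v^*(t))$ is the sum of $200Nt_2^2$ and a fixed linear combination of monomials in $t$, each bounded on $T$ by a constant times $u_3^2$. Therefore
$$|\partial V/\partial t_i|\le\Gamma u_i\quad\text{on }T,\tag{7}$$
where $\Gamma$ depends only on $N$.

Take three separate models $(F_i,q_i)$ for $r,a,b$, with solutions $y^i(x)$ and outputs $\ell_i$. By strong convexity, we can scale $q_i$, independently of $x$, so that
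$$q_i(x,y)-q_i(x,y^i(x))\ge(\ell_i(y)-u_i)^2\quad(y\in F_i).$$
Minimize $M\sum_iq_i(x,y^i)+h(t,v)$ subject to $y^i\in F_i$ and (6), where $t_i:=\ell_i(y^i)$. For a sufficiently large $M>2\Gamma$, this is a model.

At the fixed point $x$, temporarily add the constraint $t\in T$. The minimizer of this restricted problem has $v=v^*(t)$. Compare it with the feasible point obtained by replacing one block $y^i$ by $y^i(x)$ and recomputing $v^*$. By (7),
$$M(t_i-u_i)^2\le\Gamma u_i|t_i-u_i|.$$
Hence $t\in\operatorname{int}T$. By convexity, the restricted minimizer solves the model. The responses $t_i$ and $v_{N-1}$ have the required properties.

For statement 2, delete $t_1$, $t_2$, their constraints and the first two terms of $h$, and fix $v_0=1$. The same proof applies with $m=1$ and $s=0$. □

## 4 Characterization of responses

**Theorem 1.** *Let $X\subseteq\mathbb R^n$ be a nonempty semialgebraic set and let $\varphi:X\to\mathbb R^p$. The following statements are equivalent.*

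1. *$\varphi$ is Lipschitz and semialgebraic.*
2. *There are a problem SOCP$(x)$ satisfying C1–C3 and a matrix $C$ such that $\varphi(x)=Cy(x)$ for all $x\in X$.*

We saw in Section 2.1 that statement 2 implies statement 1. For the converse, by Lipschitz extension and Lemma 1, it suffices to prove that every Lipschitz semialgebraic function $\varphi:\mathbb R^n\to\mathbb R$ belongs to $\mathcal R_n$.

We use induction on $n$, the case $n=0$ being trivial. In Sections 4.1–4.4 we fix $\varphi$ and assume the assertion in dimension $n-1$.

By this hypothesis, every wall $u=z_n-\theta(z')$ is a response. Let $e_u$ be the vector with $z'(e_u)=0$ and $z_n(e_u)=1$. The point $x-u(x)e_u$ depends only on $z'(x)$, so also
$$\varphi_u(x):=\varphi(x-u(x)e_u)\quad\text{belongs to }\mathcal R_n.\tag{8}$$

### 4.1 Reduction to germs

**Lemma 5.** *If finitely many sets $\{\varphi=g_i\}$ with $g_i\in\mathcal R_n$ cover $\mathbb R^n$, then $\varphi\in\mathcal R_n$.*

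*Proof.* By Property 1, we may assume that $\mathbb R^n$ is covered by nonempty cells $S_i$ on which $\varphi=g_i$. In the coordinates of $S_i$, put
$$d_i(x)=\operatorname{dist}(x',D)+(\theta_1(x')-x_n)_++(x_n-\theta_2(x'))_+.$$
Here $\theta_2=\theta_1$ for a graph, and terms with infinite $\theta_j$ are omitted. By induction and Lemma 2, $d_i\in\mathcal R_n$. It vanishes on $S_i$.

Moving $x'$ to a nearest point of $\operatorname{cl}D$, and then $x_n$ into the corresponding closed interval, shows that $\operatorname{dist}(x,S_i)\le\Gamma d_i(x)$. Since $\varphi-g_i$ is Lipschitz, $|\varphi-g_i|\le Md_i$ for large $M$. Therefore $\varphi=\min_i(g_i+Md_i)\in\mathcal R_n$. □

Suppose from now on that no such finite cover exists. Then there is an ultrafilter $\mathcal U$ of semialgebraic subsets of $\mathbb R^n$ containing all the sets $\{\varphi\ne g\}$, $g\in\mathcal R_n$. Since $\varphi=\varphi_u$ on the zero set of a wall $u$, the ultrafilter contains no set of dimension less than $n$. We say that a statement holds *almost everywhere* if it holds on a member of $\mathcal U$.

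Let $\mathbb F$ be the field of semialgebraic functions modulo equality almost everywhere. Its elements are called *germs*. It is a real closure of $\mathbb R(x_1,\dots,x_n)$ [4, Chapter 7]. Likewise, for a tuple $z$ of independent linear forms, the germs of semialgebraic functions of $z$ form the real closure $\mathbb F_z$ of $\mathbb R(z)$ in $\mathbb F$.

Write $a\lesssim b$ if $|a|\le\Gamma|b|$ almost everywhere for some real $\Gamma$. The bounded germs form a valuation ring $\mathcal O=\{c\mid c\lesssim1\}$. Its residue field is $\mathbb R$, and the residue of $c$ is its limit along $\mathcal U$, denoted by $\lim c$.

Let $\mathcal G\subseteq\mathbb F$ be the vector space of germs of responses. By the choice of $\mathcal U$, we have $\varphi\notin\mathcal G$. We shall reach a contradiction.

### 4.2 Weights and monomials

For $w\in\mathcal G$ with $w>0$, define
$$\mathcal B_w=\{c\in\mathcal O\mid wc\in\mathcal G\}.$$
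These are the bounded quantities that a follower can compute after multiplication by the weight $w$.

**Lemma 6.** *Let $w,w',r,a,b$ be positive elements of $\mathcal G$, and let $\theta\ge0$ be rational.*

1. *If $c\in\mathcal B_w^k$ and $\psi$ is Nash near $\lim c$, then $\psi(c)\in\mathcal B_w$. In particular, $\mathcal B_w$ is an $\mathbb R$-algebra.*
2. *If $w'\lesssim w$, then $\mathcal B_w\subseteq\mathcal B_{w'}$.*
3. *If $b\le a$ and $a^2\le rb$, then $(a^2/(rb))^\theta\in\mathcal B_b$. In particular, $(b/r)^\theta\in\mathcal B_b$ if $b\lesssim r$.*
4. *If $b\ge1$, then $b^{-\theta}\in\mathcal B_b$.*

*Proof.* Statement 1 follows from Lemma 3. For statement 2, note that $w'/w\in\mathcal B_w$. Thus $c\in\mathcal B_w$ implies $cw'/w\in\mathcal B_w$, and so $cw'\in\mathcal G$.

For statement 3, it suffices to treat $\theta=1/N$ with $N\ge2$. Take $t_i$ and $v$ from Lemma 4. Since $0<v\lesssim b\le a\le r$, statement 2 puts $t_1/r$, $t_2/a$ and $t_3/b$ in $\mathcal B_v$. Their limits are positive, so their rational powers also belong to $\mathcal B_v$. The germ $b(a^2/(rb))^{1/N}$ is $v$ times a product of such powers, and hence lies in $\mathcal G$. The particular case follows by taking $a=b$ and scaling $r$.

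Statement 4 follows in the same way from the second part of Lemma 4. □

A *monomial* in positive germs is a finite product of rational powers of them.

**Lemma 7.** *Let $u_1\ge\dots\ge u_k>0$ belong to $\mathcal G$. Every bounded monomial $m$ in $u_1,\dots,u_k$ belongs to $\mathcal B_{u_k}$.*

*Proof.* We use induction on $k$. Let $k=1$. If $u_1$ has a finite positive limit, then $m\in\mathcal B_1\subseteq\mathcal B_{u_1}$. If $\lim u_1=0$, the exponent is nonnegative and Lemma 6(3) applies with $r=1$. If $u_1$ is unbounded, the exponent is nonpositive and Lemma 6(4) applies.

For $k\ge2$, put $r=u_{k-1}$, $b=u_k$ and $\rho=b/r\le1$. All nonnegative rational powers of $\rho$ lie in $\mathcal B_b$. By induction, all bounded monomials in $u_1,\dots,u_{k-1}$ lie in $\mathcal B_r\subseteq\mathcal B_b$. We may therefore assume that $m=(\rho/\tau)^\alpha$, where $\alpha\ne0$ and $\tau$ is a monomial in $u_1,\dots,u_{k-1}$.

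**Case 1.** $\alpha>0$.

Then $\rho\lesssim\tau$. If $\tau\ge1$, we have $m=\rho^\alpha\tau^{-\alpha}\in\mathcal B_b$. Otherwise $r\tau\in\mathcal G$ and $b\lesssim r\tau$, so $m=(b/(r\tau))^\alpha\in\mathcal B_b$.

**Case 2.** $\alpha=-\theta<0$.

Then $\tau\lesssim\rho$. After multiplying $\tau$ by a positive constant, we may assume $\tau\le\rho$. Its nonnegative rational powers belong to $\mathcal B_r$. Since $\mathcal B_b$ is a ring, we may also divide $\theta$ by an integer and assume $\theta<1$.

If $\tau^\theta\le\rho$, then $\tau^\theta/\rho\in\mathcal B_b$, because $b\tau^\theta/\rho=r\tau^\theta\in\mathcal G$. Hence $m=(\tau^\theta/\rho)\rho^{1-\theta}\in\mathcal B_b$.

If $\tau^\theta>\rho$, there is a smallest $s\in\{1,\frac12,\frac14,\dots\}$ with $\tau^s\le\rho$. Then $a=r\tau^{s/2}\in\mathcal G$ satisfies $b\le a$ and $a^2\le rb$. Lemma 6(3) gives $(\tau^s/\rho)^\theta\in\mathcal B_b$. Hence $m=(\tau^s/\rho)^\theta\tau^{(1-s)\theta}\in\mathcal B_b$. □

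### 4.3 Bounded germs

Let $\mathcal W=\{|u|\mid u\text{ is a wall}\}$, regarded as a set of positive elements of $\mathcal G$. Put
$$\mathcal B=\bigcup_{w\in\mathcal W}\mathcal B_w.$$
This union is nested. Thus $\mathcal B$ is closed under Nash functions in the sense of Lemma 6(1), and it contains all bounded monomials in elements of $\mathcal W$. We show that $\mathcal B=\mathcal O$.

The first step uses the classical Tschirnhaus choice of center, familiar from preparation theorems such as that of [21].

**Lemma 8.** *Let $z=(z_1,\dots,z_m)$ be independent linear forms and let $p$ be a nonconstant polynomial in $z$. After a linear change of $z$, there is a wall $u=z_m-\theta(z')$, with $z'=(z_1,\dots,z_{m-1})$, such that*

1. *$u^{|\alpha|}\partial^\alpha p\lesssim p$ for every multi-index $\alpha$;*
2. *$p=\sum_jc_ju^j$, where $c_j\in\mathbb F_{z'}$ and $c_ju^j\lesssim p$.*

*Proof.* Put $\rho=\min_{1\le j\le\deg p}(|p|/\|\nabla^jp\|)^{1/j}\in\mathbb F$. The polynomial $P(s)=p(z+\rho s)/p(z)$ has coefficients in $\mathcal O$. Its coefficientwise limit $\bar P$ is a real polynomial of degree $k\ge1$. After a linear change of variables, $\bar P$ contains $s_m^k$.

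The polynomial $\partial_m^{k-1}\bar P$ is affine, with a nonzero coefficient of $s_m$. By the intermediate value theorem in $\mathbb F$, there is $\sigma\in\mathcal O$ with $\partial_m^{k-1}P(0,\dots,0,\sigma)=0$. At this point, the gradient of $\partial_m^{k-1}P$ is bounded and its last component has a nonzero limit. For $p_1=\partial_m^{k-1}p$ and $\theta=z_m+\rho\sigma$, this means
$$p_1(z',\theta)=0,\qquad\partial_jp_1(z',\theta)\lesssim\partial_mp_1(z',\theta)\ne0\quad\text{for all }j.$$

Thus $\theta$ is algebraic over $\mathbb R(z')$, and so $\theta\in\mathbb F_{z'}$. By implicit differentiation, it is represented by a $C^1$ function with bounded gradient on an open semialgebraic subset of $\mathbb R^{m-1}$ whose preimage belongs to $\mathcal U$. By Property 1(2), this function is Lipschitz on a cell whose preimage belongs to $\mathcal U$. Extending it makes $u=z_m-\theta(z')$ a wall. When $m=1$, $\theta$ is simply a real number.

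Since $u=-\rho\sigma\lesssim\rho$, statement 1 holds. Statement 2 follows with $c_j=\partial_m^jp(z',\theta)/j!$, because
$$c_ju^j=\sum_i\frac{(-1)^i}{i!\,j!}\,u^{i+j}\,\partial_m^{i+j}p(z).\qquad\square$$

To pass from polynomials to all germs, we call a multiplicative subgroup $H\subseteq\mathbb F^\times$ *saturated* if it has two properties:

- It contains the positive $N$-th roots of its positive elements, for all $N$.
- It contains $\psi(h)$ whenever $h\in(H\cap\mathcal O)^k$, $\psi$ is Nash near $\lim h$, and $\psi(\lim h)\ne0$.

**Lemma 9.** *A saturated subgroup $H$ that contains the nonzero polynomials in $z$ contains $\mathbb F_z^\times$.*

*Proof.* Put $V=\mathcal O\cap\mathbb R(z)$. Let $\mathcal A$ consist of the germs $\psi(h)$ with $h\in V^k$ for some $k$ and $\psi$ Nash near $\lim h$. This is a local subring of $\mathcal O$. Its units are its elements with nonzero limit, and they belong to $H$. A simple root of a polynomial is locally a Nash function of the coefficients, so $\mathcal A$ is henselian.

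By Property 3, the inclusion of $V$ extends to a local homomorphism $V^h\to\mathcal A$. Every nonzero element of $V^h$ is a unit times a nonzero element of $V$. Hence this homomorphism is injective, and the fraction field $E\subseteq\mathbb F$ of its image satisfies $E^\times\subseteq H$. Since the homomorphism is local, its image is $\mathcal O\cap E$. Thus $E$ is henselian.

Let $h\in\mathbb F_z^\times$ and $N=[E(h):E]$. Both residue fields are $\mathbb R$, so the value group of $E$ has index $N$ in that of $E(h)$. Choose positive $t_1,\dots,t_N\in E(h)$ whose values represent the cosets. There are positive $p_i\in E$ with $\lim(p_i/t_i^N)=1$. By Hensel's lemma, $p_i^{1/N}\in E(h)$.

The elements $p_i^{1/N}$ have values in different cosets, so they form a basis over $E$. Write $h=\sum_ie_ip_i^{1/N}$ with $e_i\in E$. The nonzero terms lie in $H$ and have different values. Consequently $h$ is the largest term times $1+\sum_jh_j$, where $h_j\in H$ and $\lim h_j=0$. Saturation gives $h\in H$. □

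**Lemma 10.** *$\mathcal B=\mathcal O$.*

*Proof.* Let $H$ consist of the products of a monomial in elements of $\mathcal W$ and an element of $\mathcal B$ with nonzero limit. By Lemmas 6 and 7, $H$ is a saturated group and $H\cap\mathcal O\subseteq\mathcal B$.

We show by induction on $m$ that $\mathbb F_z^\times\subseteq H$ for every $m$-tuple $z$ of independent linear forms. For $m=0$, this says $\mathbb R^\times\subseteq H$. For $m\ge1$, write a nonconstant polynomial $p$ as in Lemma 8(2). Each nonzero term $c_ju^j$ lies in $H$ by induction.

Let $t$ be a term of largest absolute value. Then $p/t$ is a sum of elements of $H\cap\mathcal O$, so it lies in $\mathcal B$. Its limit is nonzero because $t\lesssim p$. Thus $p\in H$, and Lemma 9 completes the induction. Taking $m=n$ gives $H=\mathbb F^\times$. □

### 4.4 Proof of Theorem 1

Lemma 10 computes every bounded germ after multiplication by a suitable weight. To compute $\varphi$ itself, we need a formula for its increments in terms of bounded germs. The finite generation argument below is borrowed from Denef and van den Dries [6].

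**Lemma 11.** *There are $w\in\mathcal W$, $c\in\mathcal O^k$, an $\mathbb R^n$-valued Nash map $\omega$ near $(\lim c,0)$, a set $U\in\mathcal U$ and $\varepsilon>0$ such that*
$$\varphi(x+w(x)s)-\varphi(x)=w(x)\,s^\top\omega(c(x),s)\qquad(x\in U,\ \|s\|\le\varepsilon).\tag{9}$$

*Proof.* Call $h\in\mathbb F^\times$ *stable* if it has a representative on $\mathbb R^n$ satisfying
$$h(x+w(x)s)=h(x)\,\psi(c(x),s)\qquad(x\in U,\ \|s\|\le\varepsilon)\tag{10}$$
for some $w\in\mathcal W$, $c\in\mathcal O^k$, $U\in\mathcal U$, $\varepsilon>0$, and some Nash function $\psi$ near $(\lim c,0)$. Necessarily $\psi(\lim c,0)=1$. We can replace $w$ by any $w'\in\mathcal W$ with $w'\lesssim w$, by appending $w'/w$ to $c$ and reducing $\varepsilon$.

Stability does not depend on the representative. Indeed, two representatives agree on an open set $U'\in\mathcal U$. Its boundary, if nonempty, is covered by the zero sets of finitely many walls, so we can arrange that $w\lesssim\operatorname{dist}(\cdot,\operatorname{bd}U')$. After shrinking $U$ and $\varepsilon$, all points in (10) lie in $U'$.

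The stable germs form a saturated group. For products, inverses and roots, use a common $w$ and perform the same operation on the functions $\psi$. For a Nash function $\chi$ of bounded stable germs $h_i$, use the factor
$$\chi\big(h_1\psi_1(c,s),h_2\psi_2(c,s),\dots\big)/\chi(h),$$
with $h$ appended to $c$. Nonzero polynomials are stable by Lemma 8(1) and Taylor's formula. By Lemma 9, every nonzero germ is stable. In particular, (10) holds for $h=\varphi$, whose germ is nonzero because $\varphi\notin\mathcal G$.

Expand $\psi(c,s)-\psi(c,0)=\sum_{\alpha\ne0}\psi_\alpha(c)s^\alpha$. In the ring of Nash germs at $(\lim c,0)$, the ideal generated by all these $\psi_\alpha$ is generated by those with $\alpha$ in a finite set $I$. The function $\psi(c,s)-\psi(c,0)$ belongs to this ideal modulo every power of the maximal ideal. By Krull's intersection theorem,
$$\psi(c,s)-\psi(c,0)=\sum_{\alpha\in I}\psi_\alpha(c)\chi_\alpha(c,s)$$
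with Nash germs $\chi_\alpha$. Subtracting this identity at $s=0$, we may assume $\chi_\alpha(c,0)=0$. With $\lambda_\alpha=\varphi\,\psi_\alpha(c)/w$, and after shrinking $U$ and $\varepsilon$, we obtain
$$\frac{\varphi(x+ws)-\varphi(x)}w=\sum_{\alpha\in I}\lambda_\alpha\chi_\alpha(c,s).\tag{11}$$
For $\alpha\in I$, the Taylor coefficient of $s^\alpha$ in (11) is $\lambda_\alpha$.

We claim that every $\lambda_\alpha$ is bounded. Otherwise, divide (11) by $\lambda=\max_{\alpha\in I}|\lambda_\alpha|$ and take limits along $\mathcal U$. The left side of (11) is bounded because $\varphi$ is Lipschitz. Hence
$$\sum_{\alpha\in I}\lim(\lambda_\alpha/\lambda)\,\chi_\alpha(\lim c,s)=0$$
for all small $s$. But the coefficient of $s^\alpha$ in this function is $\lim(\lambda_\alpha/\lambda)$, which is $\pm1$ for some $\alpha\in I$. This contradiction proves the claim.

Append the $\lambda_\alpha$ to $c$. The right side of (11) is now a Nash function of $(c,s)$ that vanishes at $s=0$. Taking successive differences in $s_1,\dots,s_n$ writes it as $s^\top\omega(c,s)$ with $\omega$ Nash. □

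*Proof of Theorem 1.* Take $w,c,\omega$ from Lemma 11. By Lemma 10, there is a wall $u_1$ such that $w_1=|u_1|\le w$ and all components of $c$ lie in $\mathcal B_{w_1}$.

**Case 1.** Every wall $u$ satisfies $w_1\lesssim u$.

By Lemmas 6(2) and 10, $\mathcal B_{w_1}=\mathcal B=\mathcal O$. Since $\varphi$ is Lipschitz, $(\varphi-\varphi_{u_1})/w_1$ is bounded. Hence $\varphi-\varphi_{u_1}\in\mathcal G$.

**Case 2.** Some wall $u$ satisfies $\lim(u/w_1)=0$.

Put $s=-(u/w)e_u$. Its components lie in $\mathcal B_w\subseteq\mathcal B_{w_1}$ and have limit zero. By (9),
$$\varphi-\varphi_u=u\,e_u^\top\omega(c,s).$$
Lemma 6 gives $e_u^\top\omega(c,s)\in\mathcal B_{w_1}\subseteq\mathcal B_{|u|}$. Hence $\varphi-\varphi_u\in\mathcal G$.

In both cases, (8) yields $\varphi\in\mathcal G$, contrary to the choice of $\mathcal U$. Therefore the finite cover in Lemma 5 exists, and $\varphi\in\mathcal R_n$. This completes the induction. □

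### 4.5 Consequences for equilibrium constraints

**Corollary 1.** *Let $Y\subseteq\mathbb R^p$ be nonempty, closed, convex and semialgebraic. Let $F:\mathbb R^n\times\mathbb R^p\to\mathbb R^p$ be continuous and semialgebraic. Assume that $F(x,v)$ is Lipschitz in $x$ and strongly monotone in $v$, with uniform constants. Then the solution $v(x)\in Y$ of*
$$F(x,v)^\top(v'-v)\ge0\quad\text{for all }v'\in Y$$
*equals $Cy(x)$ for some matrix $C$ and some SOCP$(x)$ satisfying C1–C3. In particular, the Euclidean projection onto $Y$ has this form. If $Y$ is a cone, its projection has such a representation with $b=0$ and $d=0$.*

*Proof.* The solution exists, is unique and is semialgebraic. Let $\gamma$ be the monotonicity constant and $L$ the Lipschitz constant. Adding the inequalities for two parameters gives $\gamma\|v(x)-v(x')\|\le L\|x-x'\|$, so Theorem 1 applies. The projection corresponds to $F=v-x$.

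If $Y$ is a cone, its projection satisfies $v(x)=Cy(tx)/t$ for all $t>0$. The point $y(tx)/t$ solves SOCP$(x)$ with $b,d$ replaced by $b/t,d/t$, and it stays bounded as $t\to\infty$. Every $y\in\mathcal K\cap\ker A$ is the limit of the feasible points $y+y(0)/t$. Thus $y(tx)/t$ converges to the solution for $b=0$, $d=0$. Condition C2 is restored as in Lemma 1. □

Thus every program with an equilibrium constraint of this kind can be replaced by an instance of P with exactly the same reduced objective in $x$.

## 5 Smoothing method

Consider the smoothing method of [9] with the Chen–Harker–Kanzow–Smale function $\hat g(\alpha)=(\sqrt{\alpha^2+4}+\alpha)/2$. By [13], it replaces the complementarity condition in (1) by $y,\eta\in\operatorname{int}\mathcal K$ and $y^i\circ\eta^i=\mu^2(1,0)$ for all $i$, where $\circ$ is the Jordan product. Equivalently,
$$y\in\operatorname{int}\mathcal K,\qquad\eta=-\mu^2\nabla\Psi(y),\qquad\Psi(y):=-\tfrac12\sum_{i=1}^\nu\log\big((y^i_1)^2-\|y^i_2\|^2\big).$$
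The next theorem needs neither nondegeneracy nor strict complementarity.

**Theorem 2.** *Assume C1 and C2. For every $x\in\mathbb R^n$ and $\mu>0$, the smoothed system has a unique solution. Its component $y_\mu(x)$ is a Nash function of $(x,\mu)$. There is a constant $\Gamma$ such that*
$$\|y_\mu(x)-y(x)\|\le\Gamma\mu,\qquad\|\partial^\alpha y_\mu(x)\|\le\Gamma^{|\alpha|}\alpha!\,\mu^{1-|\alpha|}\tag{12}$$
*for all $x$, all $\mu>0$ and all nonzero multi-indices $\alpha$ in the variables $(x,\mu)$.*

*Proof.* The smoothed system is the optimality condition for SOCP$(x)$ with the barrier $\mu^2\Psi$ added to its objective. This gives existence and uniqueness, and the solution is semialgebraic. Subtracting (1) gives the usual gap estimate
$$(y_\mu-y)^\top Q(y_\mu-y)=(y_\mu-y)^\top(\eta_\mu-\eta)\le y_\mu^\top\eta_\mu=\nu\mu^2.$$

For the derivatives, we may assume $\ker A\ne\{0\}$. Fix $(x,\mu)$ and put $\bar y=y_\mu(x)$. Let the columns of $Z$ be a basis of $\ker A$ that is orthonormal for $\mu^{-2}Q+\nabla^2\Psi(\bar y)$. Then $\|Z\|\le\Gamma\mu$.

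Let $e$ be the vector all of whose blocks are $(1,0)$. Choose a block diagonal automorphism $T$ of $\mathcal K$ with $T\bar y=e$. Since $\Psi\circ T-\Psi$ is constant and $\nabla^2\Psi(e)=I$, we have $\|TZ\|\le1$ and
$$\hat\Psi(h):=\Psi(\bar y+Zh)-\Psi(\bar y)=\Psi(e+TZh).$$
Thus $\hat\Psi$ is holomorphic on the complex ball $\|h\|<1/4$, with a bound independent of $(x,\mu)$.

For small real $(h,s,\tau)$, the equality $\bar y+Zh=y_{\mu(1+\tau)}(x+\mu s)$ is equivalent to
$$\mu^{-2}Z^\top QZh-\mu^{-1}Z^\top Bs+(1+\tau)^2\nabla\hat\Psi(h)-\nabla\hat\Psi(0)=0.$$
The left side is holomorphic and uniformly bounded on a fixed complex neighborhood of the origin. It vanishes at the origin, where its derivative in $h$ is $I$. The holomorphic implicit function theorem gives a solution $h(s,\tau)$ with $\|h\|<1/4$ on a polydisc of radius independent of $(x,\mu)$. Hence $y_\mu(x)$ is analytic. Cauchy's estimates and $\|Z\|\le\Gamma\mu$ give (12). □

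Convolution with a Gaussian gives estimates of this type for any Lipschitz function, but it does not preserve semialgebraicity. By Theorems 1 and 2, the smoothing method provides a semialgebraic substitute. Statement 2 below was proved by Kocel-Cynk, Pawłucki and Valette [17] for derivatives up to any prescribed finite order. Here a single function serves for all orders.

**Corollary 2.**

1. *For every Lipschitz semialgebraic $\varphi:\mathbb R^n\to\mathbb R^p$, there is a Nash map $\varphi_\mu(x)$ on $\mathbb R^n\times(0,\infty)$ satisfying (12) with $\varphi$ in place of $y$.*
2. *For every nonempty closed semialgebraic $S\subsetneq\mathbb R^n$, there is a Nash function $\delta$ on $\mathbb R^n\setminus S$ that lies between two positive multiples of $\operatorname{dist}(\cdot,S)$ and satisfies $|\partial^\alpha\delta|\le\Gamma_1^{|\alpha|}\alpha!\,\delta^{1-|\alpha|}$ for some constant $\Gamma_1$ and all $\alpha\ne0$.*

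*Proof.* For statement 1, take $\varphi_\mu=Cy_\mu$.

For statement 2, apply this to $\varphi=\operatorname{dist}(\cdot,S)$. If $x\notin S$, the function $\mu\mapsto2\Gamma\mu-\varphi_\mu(x)$ is negative for small $\mu$ and has derivative at least $\Gamma$. Its unique zero $\delta(x)$ is a Nash function, and $\varphi/(3\Gamma)\le\delta\le\varphi/\Gamma$. With $\delta=\delta(x)$, consider
$$(s,\tau)\mapsto2\Gamma(1+\tau)-\varphi_{\delta(1+\tau)}(x+\delta s)/\delta.$$
By (12), this function extends holomorphically, with a uniform bound, to a fixed polydisc. It vanishes at the origin, where its derivative in $\tau$ is at least $\Gamma$. The implicit function theorem and Cauchy's estimates finish the proof. □

Lastly, write (1) as $H_0(x,w)=0$, where $w=(y,\eta,\zeta)$ and complementarity is expressed by $y-P_{\mathcal K}(y-\eta)=0$, with $P_{\mathcal K}$ the projection onto $\mathcal K$. Assumption A5 of [9] requires all matrices in the generalized Jacobian $\partial_wH_0$ to be nonsingular at solutions.

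**Proposition 1.** *Let $n=1$ and assume C1 and C2. If A5 holds at a solution $(0,\bar w)$, then $y(x)=y(0)+xy'+O(x^2)$ as $x\downarrow0$, for some vector $y'$. Hence no representation of $|x|^{3/2}$ on $[-1,1]$ as in Theorem 1 satisfies A5.*

*Proof.* The parameter enters $H_0$ additively. By Clarke's theorem [5], $H_0(0,\cdot)$ has a Lipschitz local inverse at $\bar w$. The resulting solution $w(x)$ is Lipschitz and semialgebraic, so it has a right derivative $w'$ at $0$. Consequently $H_0(x,\bar w+xw')=o(x)$.

The spectral formula for $P_{\mathcal K}$ [13] shows that this last function is the restriction of an analytic function for small $x\ge0$. It is therefore $O(x^2)$. Applying the Lipschitz inverse gives $w(x)=\bar w+xw'+O(x^2)$. □

## 6 Concluding remarks

We have shown that strongly convex quadratic followers with fixed second-order cone constraints produce, up to a linear output map, precisely the Lipschitz semialgebraic maps. Replacing their feasible sets by more general closed convex semialgebraic sets gives no new responses.

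Two questions remain. First, the proof uses compactness and gives no bound on the number of cones. Explicit bounds, like those available for standard second-order cone representations [1], would be needed for computation. Second, Proposition 1 shows that the nonsingularity assumption of [9] selects a strictly smaller class of responses, so the stationarity analysis based on it does not cover all of our representations. We have not characterized that smaller class.
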